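# Sample Complexity of Nested Risk Measures without the Union Bound: A Certificate Collision Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many planning problems ask for the value, or the best first action, of a known function of $n$ unknown means that can only be sampled. The usual analysis makes all $n$ confidence intervals hold at once and needs order $n\log(n/\delta)/\varepsilon^2$ samples. The $\log n$ term is removable for best-arm identification, and it has been asked whether the same is true in structured problems. We settle the worst-case form of this question. We attach to each problem a number $K$, the size of a *collision certificate*, and give a parameter-free anytime algorithm whose expected loss after $B$ samples is $O(\sqrt{n\log(1+K/n)/B})$. This rate is minimax optimal for every $4\le K\le n^2$. Consequently, $O(n\log(1/\delta)/\varepsilon^2)$ samples suffice for every tree, of any depth, whose nodes are convex risk measures, concave risk measures, or values of zero-sum games. Each layer of value-at-risk nodes of rank $k$ adds $\log k$ to $\log(1/\delta)$, and we show that this is necessary.

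## 1. Introduction

This paper concerns decisions whose quality is a known function of many expectations, each available only through simulation. In Monte Carlo tree search, the expectations are leaf values of a game tree, combined by maxima and minima. Chance moves add averages, and simultaneous moves add values of matrix games. Risk-averse planning adds conditional value-at-risk (CVaR), worst-case expectations, and value-at-risk (VaR). In each case we wish to estimate the root value, or to choose a first action, to accuracy $\varepsilon$ with probability $1-\delta$.

Sampling each of the $n$ leaves $O(\log(n/\delta)/\varepsilon^2)$ times solves all these problems. The $\log n$ comes from a union bound. For a single maximum, Median Elimination avoids it (Even-Dar et al., 2006). Kaufmann and Koolen (2017) suggested that the union bound over leaves in their tree-search analysis may be an artifact. Huang et al. (2017) introduced a general structured problem and posed the challenge of matching best-arm guarantees there, identifying logarithms of the number of means among the losses.

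The answer cannot be the same for all problems, because computing a majority from noisy bits takes order $n\log n$ queries (Feige et al., 1994). We identify a parameter that determines, in the minimax sense, how much of the logarithm remains.

### 1.1 Related Work

The best-arm rate is $\Theta(n\log(1/\delta)/\varepsilon^2)$ (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Elimination gives $O(n\log(k/\delta)/\varepsilon^2)$ for the top $k$ arms (Kalyanakrishnan and Stone, 2010) and for matroids of rank $k$ (Chen et al., 2016). Li, Fan and Hong (2023) showed that uniform exploration followed by greedy sampling also needs only a linear budget for the best arm. Our algorithm resembles theirs at depth one.

For trees of maxima and minima, the bounds of Teraoka et al. (2014), Kaufmann and Koolen (2017), and Huang et al. (2017) contain $\log n$. Recent work on such trees treats asymptotic optimality (Nameki et al., 2026) and instance-dependent fixed-budget error (Li, Nguyen and Jun, 2026). Self-play with balanced exploration learns equilibria of extensive-form games at rates that are optimal up to logarithms (Fiegel et al., 2023, building on Bai et al., 2022). We also use balanced weights. The convex–concave structure that self-play relies on is absent at VaR nodes.

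For noisy Boolean queries, linear bounds are known for linear-size formulas of constant depth (Newman, 2009), and $O(n\log k)$ is known for $k$-DNF formulas (Kenyon and King, 1994). Lower bounds based on sensitivity were developed by Feige et al. (1994) and Gu, Li and Xu (2025, 2026). Lemma A.2 belongs to that line. We prove it to obtain the dependence on $\varepsilon$ and $\delta$, and do not claim its principle as new.

The closest techniques come from noiseless query complexity. Jain et al. (2020) assign weights to each input, require the products of weights on differing coordinates to have a large sum, and query according to a candidate input's weights. Laplante, Lee and Szegedy (2006) construct such weights recursively along a Boolean formula. Definition 3.1 and Lemma 3.2 are real-valued versions of these ideas.

### 1.2 Contribution

- We give one anytime algorithm for every problem with a collision certificate. It takes no accuracy, confidence, or horizon parameter.
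- We determine the minimax rate as a function of $n$ and the certificate size.
- We construct certificates for nested risk measures. Convex, concave, and game-value nodes incur no loss under composition, even in the constant.
- We prove matching lower bounds for VaR, and show that shared positions in a game can force the full union bound.

**Table 1.** Samples needed, in units of $\varepsilon^{-2}$ and up to constants. The union bound gives $n\log(n/\delta)$ for each tree or graph below.

| Problem | Upper bound | Matching lower bound |
|---|---|---|
| Certificate size $K\in[4n,n^2]$ | $n\log(K/(n\delta))$ | Worst case over the class |
| Trees of convex, concave, and game-value nodes | $n\log(1/\delta)$ | Already at depth one |
| Nested VaR, ranks $k_h$, branching $b_h$ | $n(\sum_h\log k_h+\log(1/\delta))$ | If $\sum_h(k_h-1)/b_h\le1/2$ |
| Best action under VaR of rank $k\le b/2$, $\delta=1/100$ | $n\log(2k)$ | Any number $A\ge2$ of actions |
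| Max–min graphs with $O(n)$ nodes | $n\log(n/\delta)$ | Worst case over the class |

## 2. Preliminary

**Problem Setup.** There are $n$ arms. Arm $i$ yields independent samples from a distribution on $[0,1]$ with mean $\mu_i$. The vector $\mu$ lies in a known set $\Theta$, which is $[0,1]^n$ unless stated otherwise. The learner samples adaptively, returns an answer $a$, and incurs a known loss $\ell(a,\mu)\ge0$. An algorithm is *$(\varepsilon,\delta)$-correct* if, on every instance, it stops almost surely and $\mathbb P(\ell(a,\mu)>\varepsilon)\le\delta$.

**Nested Risk Measures.** A *risk measure* is a coordinatewise nondecreasing map $\rho:\mathbb R^b\to\mathbb R$ with $\rho(z+t\mathbf 1)=\rho(z)+t$. Consider a known finite tree whose leaves are labeled by arms and whose internal nodes $v$ carry risk measures $\rho_v$. A leaf labeled $i$ has value $\mu_i$. A node with children $u_1,\dots,u_b$ has value
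$$V_v(\mu)=\rho_v\big(V_{u_1}(\mu),\dots,V_{u_b}(\mu)\big).$$
Several leaves may share an arm, so acyclic graphs are covered by unfolding.

Write $V$ for the root value. The *evaluation loss* of a number $a$ is $|a-V(\mu)|$. If the root is a maximum, the *selection loss* of a child $u$ is $(V(\mu)-V_u(\mu))/2$.

**Notations.** The probability simplex in $\mathbb R^n$ is $\Delta_n$, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants. All selections of maximizers and subgradients are fixed and measurable.

## 3. Proposed Method

Section 3.1 defines collision certificates, Section 3.2 gives the algorithm, and Section 3.3 constructs certificates for trees. All proofs are in Appendix A.

### 3.1 Collision Certificates

**Definition 3.1.** A *collision certificate of size $K\ge1$* consists of a plug-in rule $a(\cdot)$ on $[0,1]^n$ and maps $P:\Theta\to\Delta_n$ and $Q:[0,1]^n\to\Delta_n$ such that
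$$\big(\ell(a(\nu),\mu)-\tau\big)_+\le K\sum_{i=1}^nP_i(\mu)\,Q_i(\nu)\,\big(|\mu_i-\nu_i|-\tau\big)_+ \tag{3.1}$$
for all $\mu\in\Theta$, $\nu\in[0,1]^n$, and $\tau\ge0$.

The truth $\mu$ and the estimate $\nu$ each draw an arm without seeing the other. If the estimate gives a bad answer, the two draws must have a chance of colliding on a badly estimated arm.

Whenever $\ell(a(\nu),\mu)\le\|\mu-\nu\|_\infty$, uniform $P$ and $Q$ give $K=n^2$. This case corresponds to the union bound.

### 3.2 Sampling Rule and Estimated Solution

> **Algorithm 1: Collision sampling.** For $t=1,2,\dots$:
> 1. Let $\hat\mu_t$ be the vector of empirical means, using $1/2$ for unsampled arms.
> 2. Draw $I_t\sim Q(\hat\mu_t)$ and sample arm $I_t$.
> 3. Sample arm $1+(t\bmod n)$.
>
> When stopped after $2T$ rounds, that is, $4T$ samples, draw $S$ uniformly from $\{T+1,\dots,2T\}$ and return $\hat a_T=a(\hat\mu_S)$.

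The quantities $P$, $K$, and $\tau$ appear only in the analysis.

### 3.3 Certificates for Nested Risk Measures

**Definition 3.2.** A risk measure $\rho$ has *overlap at most $s\ge1$* if, for every $\pi\in\Delta_b$ with positive entries, there are maps $p,q:\mathbb R^b\to\Delta_b$ such that
$$\big(\rho(z)-\rho(z')-\tau\big)_+\le s\sum_{j=1}^b\frac{p_j(z)\,q_j(z')}{\pi_j}\,(z_j-z'_j-\tau)_+ \tag{3.2}$$
for all $z,z'\in\mathbb R^b$ and $\tau\ge0$.

A *game value* is a map
$$\rho(z)=\max_{x\in\mathcal X}\min_{y\in\mathcal Y}\sum_jx_jy_jz_j,$$
where $\mathcal X,\mathcal Y\subset[0,\infty)^b$ are compact and convex, $\mathcal X$ contains a positive vector, and $\sum_jx_jy_j=1$ for every pair $(x,y)$. This includes matrix games. It also includes zero-sum games of imperfect information with perfect recall. There, $x_j$ and $y_j$ are the players' realization weights for outcome $j$, with the chance probabilities absorbed into $y_j$.

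**Lemma 3.1.** The overlap bounds in Table 2 hold.

**Table 2.** Overlap of common risk measures. Here $z_{(1)}\ge\dots\ge z_{(b)}$ are the ordered coordinates.

| Risk measure | Examples | $s$ |
|---|---|---|
| Convex | Maximum, expectation, soft maximum | $1$ |
| Concave | Minimum, CVaR, worst-case expectation, entropic risk | $1$ |
| Game value | Simultaneous moves, hidden information | $1$ |
| $k$-th smallest or $k$-th largest | VaR of rank $k$ | $k$ |
| $\sum_rw_rz_{(r)}$ with $w\in\Delta_b$ | Distortion measures, trimmed means | $\sum_r\max_{r'\ge r}w_{r'}$ |
| Arbitrary | | $b$ |

We now combine these local maps. For a leaf labeled $i$, set $K_v=1$ and let $U^v$ and $D^v$ be the point mass at $i$. For a node with overlap at most $s_v$ and children $u_j$, set
$$K_v=s_v\sum_jK_{u_j},\qquad \pi_j=\frac{K_{u_j}}{\sum_lK_{u_l}}.$$
Take $p,q$ from Definition 3.2 for this $\pi$. With $z=(V_{u_j}(\nu))_j$, define
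$$U^v(\nu)=\sum_jp_j(z)\,U^{u_j}(\nu),\qquad D^v(\nu)=\sum_jq_j(z)\,D^{u_j}(\nu).$$
At a maximum we take $s_v=1$, $q=\pi$, and $p$ the point mass at a maximizing child. Denote the root objects by $K_0,U,D$. Thus
$$K_0=\sum_{\text{leaves}}\ \prod_{v\text{ above the leaf}}s_v.$$

**Lemma 3.2.** The maps $P=Q=(U+D)/2$ form a certificate of size $4K_0$ for the evaluation loss, with $a(\nu)=V(\nu)$. If the root is a maximum, they also form one for the selection loss, with $a(\nu)$ the maximizing child chosen by $p$.

In a tree of maxima and minima, a draw from $Q$ is a rollout. One player follows the empirical minimax strategy, and the other chooses subtrees in proportion to their numbers of leaves. In any tree with distinct arms, a new sample changes node values along only one path.

## 4. Theoretical Analysis

**Theorem 4.1.** Suppose the problem has a collision certificate of size $K$. For every instance, every $T\ge1$, and every $\varepsilon>0$, Algorithm 1 satisfies
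$$\mathbb E\,\ell(\hat a_T,\mu)\le24\sqrt{\frac{n\log(1+K/n)}{T}},\qquad
\mathbb P\big(\ell(\hat a_T,\mu)>\varepsilon\big)\le\frac{92K}{T\varepsilon^2}\,e^{-T\varepsilon^2/(2n)}.$$
In particular, it is $(\varepsilon,\delta)$-correct whenever
$$T\ge\frac{92n}{\varepsilon^2}\log\Big(1+\frac K{n\delta}\Big).$$

The proof never requires all estimates to be accurate together. It charges each bad answer to an inaccurate empirical mean that is about to be replaced, so no empirical mean is charged twice. Combining the theorem with Lemma 3.2 gives the following.

**Corollary 4.1.** Let $\varepsilon\le1$ and $\delta\le1/2$. For any tree of risk measures, both losses are handled with
$$\frac{Cn}{\varepsilon^2}\log\Big(1+\frac{K_0}{n\delta}\Big)$$
samples. If the leaves carry distinct arms, it suffices to take
$$\frac{Cn}{\varepsilon^2}\Big(\log\frac1\delta+\max_{\text{paths}}\sum_{v\text{ on the path}}\log s_v\Big)$$
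samples. The second term vanishes if every node is convex, concave, or a game value.

The next theorem shows that the remaining logarithms are needed. Its lower bounds concern the worst-case expected number of samples, and hold for Bernoulli arms.

**Theorem 4.2.** Let $\varepsilon\le1/10$ and $\delta\le1/100$.

(a) Consider a tree with distinct arms in which every node at level $h$ has $b_h$ children and takes their $k_h$-th smallest value. If $\sum_h(k_h-1)/b_h\le1/2$, then $(\varepsilon,\delta)$-correct evaluation requires
$$\frac{cn}{\varepsilon^2}\Big(\log\frac1\delta+\sum_h\log k_h\Big)$$
samples.

(b) Suppose there are $A\ge2$ actions, each valued by the $k$-th smallest of its own $b$ means, with $k\le b/2$. Then $(\varepsilon,\delta)$-correct selection requires $cAb\log(2k)/\varepsilon^2$ samples.

(c) For every power of two $n\ge4$, there is an acyclic graph on $n$ arms, with $O(n)$ binary maximum and minimum nodes and depth $O(\log n)$, whose $(\varepsilon,\delta)$-correct evaluation requires $cn\log(n/\delta)/\varepsilon^2$ samples.

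Part (a) shows that the logarithms of successive VaR layers add up. Part (c) shows that the union bound cannot be removed in general when different move sequences reach the same position, which Huang et al. (2017) allow.

**Theorem 4.3.** For every $4\le K\le n^2$, there is a problem on $n$ arms with a certificate of size $K$ on which every algorithm using at most $B$ samples has worst-case expected loss at least
$$c\min\Big\{1,\sqrt{n\log(1+K/n)/B}\Big\}.$$
If $K\ge4n$, $\varepsilon\le1/10$, and $\delta\le1/100$, then $(\varepsilon,\delta)$-correctness on this problem requires $cn\log(1+K/(n\delta))/\varepsilon^2$ samples.

### 4.1 Extension to Other Settings

Certificates can also be constructed without a tree. For a Boolean function $f$, let $C_j$ be the smallest number such that every input with value $j$ has at most $C_j$ coordinates that force that value.

**Corollary 4.2.** Let $\varepsilon\le1$ and $\delta\le1/2$.

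(a) For any compact $\mathcal W\subset\Delta_n$, an $\varepsilon$-maximizer of $\langle w,\mu\rangle$ over $\mathcal W$ can be found with probability $1-\delta$ from $Cn\log(1/\delta)/\varepsilon^2$ samples.

(b) Let $f:\{0,1\}^n\to\{0,1\}$ be nonconstant. Suppose queries to each bit are independently wrong with a fixed probability at most $1/2-\gamma$. Then $f$ can be computed with error probability $\delta$ using
$$\frac{Cn}{\gamma^2}\log\Big(1+\frac{C_0C_1}{n\delta}\Big)$$
queries.

Part (a) covers Markov decision processes with known transitions and unknown rewards, by taking $\mathcal W$ to be the normalized occupancy measures. Shared positions therefore cost no logarithm with one player, although they can with two.

Part (b) contains the $k$-DNF bound of Kenyon and King (1994). For constant $\gamma$ and $\delta$ it is $O(C_0C_1)$. Thus the classical certificate bound on noiseless query complexity survives noise without a logarithmic factor.

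## 5. Conclusion

For problems with a collision certificate of size $K$, the factor $n\log n$ from the union bound is replaced by $n\log(1+K/n)$, and this is minimax optimal. Convex risk measures, concave risk measures, and game values can be nested to any depth at the worst-case cost of identifying a best arm. VaR nodes and shared positions can require more.

The results have three limitations. First, the rate need not be tight for each tree. Wide averaging nodes can be subsampled, and deep regular games permit randomized pruning (Saks and Wigderson, 1986). Second, the bounds concern the worst case over means, so the gap-dependent form of the question of Huang et al. (2017) is not settled here. Third, the risk measures, including any chance probabilities, must be known.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

The right side of (3.2) is nonnegative, so it suffices to bound $\rho(z)-\rho(z')-\tau$.

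**Reflection.** If $\rho$ satisfies (3.2) with maps $p,q$, then $z\mapsto-\rho(-z)$ satisfies it with the maps $z\mapsto q(-z)$ and $z'\mapsto p(-z')$ and the same $s$.

**Convex and concave measures.** Let $g(z)$ be a subgradient of a convex risk measure. Monotonicity gives $g\ge0$, and translation equivariance gives $\sum_jg_j=1$. Hence
$$\rho(z)-\rho(z')-\tau\le\sum_jg_j(z)(z_j-z'_j-\tau).$$
Take $p=g$ and $q=\pi$. Reflection gives the concave case.

**Game values.** Let $x(z)$ be a maximin strategy at $z$ and $y(z')$ a minimax strategy at $z'$. By the minimax theorem,
$$\rho(z)\le\sum_jx_j(z)y_j(z')z_j,\qquad \rho(z')\ge\sum_jx_j(z)y_j(z')z'_j.$$
The weights sum to one, so
$$\rho(z)-\rho(z')-\tau\le\sum_jx_j(z)y_j(z')(z_j-z'_j-\tau)_+.$$

We factor these weights as in the entropy splitting of Csiszár et al. (1990). Let $x^\circ$ maximize $\sum_j\pi_j\log x_j$ over $\mathcal X$. Its entries are positive, and first-order optimality gives $\sum_j\pi_jx_j/x_j^\circ\le1$ for every $x\in\mathcal X$. Choose a probability vector $p(z)$ with $p_j(z)\ge\pi_jx_j(z)/x_j^\circ$, and put $q_j(z')=x_j^\circ y_j(z')$. Then $q(z')\in\Delta_b$ and $p_j(z)q_j(z')/\pi_j\ge x_j(z)y_j(z')$.

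**Order statistics.** Let $\rho(z)=\sum_rw_rz_{(r)}$, $\bar w_r=\max_{r'\ge r}w_{r'}$, and $s=\sum_r\bar w_r$. Put $y_j=\min\{z_j,z'_j+\tau\}$, and let $\sigma$ sort $z$ in decreasing order. We have $\rho(y)\le\rho(z')+\tau$ and $y_{(r)}\le z_{(r)}$. Therefore
$$\rho(z)-\rho(z')-\tau\le\sum_r\bar w_r\big(z_{(r)}-y_{(r)}\big)\le\sum_r\bar w_r\big(z_{\sigma(r)}-y_{\sigma(r)}\big).$$
The last step is the rearrangement inequality, since $\bar w$ is nonincreasing. As $z_j-y_j=(z_j-z'_j-\tau)_+$, we can take $p_{\sigma(r)}=\bar w_r/s$ and $q=\pi$.

For the $k$-th largest value, $s=k$. Reflection gives the $k$-th smallest.

**Arbitrary measures.** Every risk measure satisfies $\rho(z)-\rho(z')\le\max_j(z_j-z'_j)$. Take $p$ uniform, $q=\pi$, and $s=b$. ∎

### A.2 Proof of Lemma 3.2

Put $d_i=(|\mu_i-\nu_i|-\tau)_+$. We prove by induction that, for all $\mu,\nu$,
$$\big(V_v(\mu)-V_v(\nu)-\tau\big)_+\le K_v\sum_iU_i^v(\mu)D_i^v(\nu)\,d_i. \tag{A.1}$$
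This is immediate at a leaf. At an internal node, evaluate $p$ at the children's values under $\mu$, and $q$ at their values under $\nu$. By (3.2) and induction, the left side is at most
$$\sum_j\frac{s_vK_{u_j}}{\pi_j}\,p_jq_j\sum_iU_i^{u_j}(\mu)D_i^{u_j}(\nu)\,d_i.$$
Here $s_vK_{u_j}/\pi_j=K_v$. Since all terms are nonnegative,
$$\sum_jp_jU_i^{u_j}(\mu)\,q_jD_i^{u_j}(\nu)\le U_i^v(\mu)D_i^v(\nu).$$
This proves (A.1), including when leaves share arms.

Define
$$Z_1=K_0\sum_iU_i(\mu)D_i(\nu)d_i,\qquad Z_2=K_0\sum_iU_i(\nu)D_i(\mu)d_i.$$
Then $Z_1+Z_2\le4K_0\sum_iP_i(\mu)Q_i(\nu)d_i$. Applying (A.1) in both orders gives $(|V(\mu)-V(\nu)|-\tau)_+\le Z_1+Z_2$, which proves the evaluation claim.

For selection, let $u=a(\nu)$. Since $V(\nu)=V_u(\nu)$,
$$V(\mu)-V_u(\mu)-2\tau\le\big(V(\mu)-V(\nu)-\tau\big)_++\big(V_u(\nu)-V_u(\mu)-\tau\big)_+.$$
The first term is at most $Z_1$. At the root, $U(\nu)=U^u(\nu)$ and $K_0D(\mu)\ge K_uD^u(\mu)$ coordinatewise. Thus (A.1) at $u$ bounds the second term by $Z_2$. Dividing by two proves (3.1). ∎

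### A.3 Proof of Theorem 4.1

Generate an infinite sample sequence for each arm in advance. Let $\bar X_{i,r}$ be the mean of the first $r$ samples of arm $i$, with $\bar X_{i,0}=1/2$. Let $N_i(t)$ be the number of samples of arm $i$ taken before round $t$, so that $\hat\mu_{t,i}=\bar X_{i,N_i(t)}$.

**Lemma A.1.** For every $\tau>0$,
$$\mathbb E\big(\ell(\hat a_T,\mu)-\tau\big)_+\le\frac{23K}{T\tau}\,e^{-2T\tau^2/n}.$$

*Proof.* If $\tau>1$, the left side is zero by (3.1). Suppose $\tau\le1$, and put
$$e_{i,r}=\big(|\bar X_{i,r}-\mu_i|-\tau\big)_+,\qquad m=\lfloor T/n\rfloor.$$
Given the history before round $t$, the arm $I_t$ has law $Q(\hat\mu_t)$. Hence (3.1) gives
$$\mathbb E\big(\ell(a(\hat\mu_t),\mu)-\tau\big)_+\le K\,\mathbb E\big[P_{I_t}(\mu)\,e_{I_t,N_{I_t}(t)}\big].$$

The count of arm $I_t$ increases in round $t$, so the pairs $(I_t,N_{I_t}(t))$ are all distinct. For $t>T$, the cyclic samples ensure $N_i(t)\ge m$ for every $i$. Thus, on every sample path,
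$$\sum_{t=T+1}^{2T}P_{I_t}(\mu)\,e_{I_t,N_{I_t}(t)}\le\sum_iP_i(\mu)\sum_{r\ge m}e_{i,r}. \tag{A.2}$$
The right side does not depend on the algorithm's choices.

For $0<u\le1$, Hoeffding's inequality and $(1-e^{-x})^{-1}\le1+1/x$ give
$$\sum_{r\ge m}\mathbb P\big(|\bar X_{i,r}-\mu_i|>u\big)\le\sum_{r\ge m}2e^{-2ru^2}\le\frac{3e^{-2mu^2}}{u^2}.$$
The bound for the term $r=0$ is trivial. Integrating over $u\in[\tau,1]$ yields
$$\sum_{r\ge m}\mathbb E\,e_{i,r}\le\frac{3e^{-2m\tau^2}}{\tau}\le\frac{3e^2}{\tau}\,e^{-2T\tau^2/n}.$$
Take expectations in (A.2), use $\sum_iP_i(\mu)=1$ and $3e^2<23$, and average over $S$. ∎

For the expected loss, let $M=n\log(1+K/n)$ and $\tau=\sqrt{M/T}$. Since $\log(1+x)\ge x/(1+x)$, we have $K\le M(1+K/n)$. Lemma A.1 gives
$$\mathbb E\,\ell(\hat a_T,\mu)\le\tau\Big(1+\frac{23K}{M(1+K/n)^2}\Big)\le24\tau.$$

For the tail bound, take $\tau=\varepsilon/2$ and apply Markov's inequality to $(\ell-\varepsilon/2)_+$.

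Finally, put $y=K/(n\delta)$. If $T\varepsilon^2/n\ge92\log(1+y)$, the tail bound is at most
$$\frac{\delta y}{\log(1+y)}\,(1+y)^{-46}\le\delta.\qquad∎$$

### A.4 Proof of Theorem 4.2

For $x\in\{0,1\}^n$, let $\mathbb P_x$ describe Bernoulli arms with means $(1+\gamma(2x_i-1))/2$, where $0<\gamma\le1/2$.

**Lemma A.2.** Let $\mathcal X,\mathcal Y\subset\{0,1\}^n$ be disjoint and nonempty. Join $x\in\mathcal X$ to $y\in\mathcal Y$ when they differ in exactly one coordinate. Suppose all degrees in $\mathcal X$ are at least $d\ge1$, and all degrees in $\mathcal Y$ are at least $d'\ge1$.

If an algorithm identifies the class of every input in $\mathcal X\cup\mathcal Y$ with error probability at most $\delta\le1/32$, its number of samples $N$ satisfies
$$\max_{x\in\mathcal X}\mathbb E_xN\ge\frac{d\log(d'/\delta)}{60\gamma^2}.$$

*Proof.* Let $N_i$ be the final count of arm $i$, and set
$$m=\Big\lfloor\frac{\log(d'/(16\delta))}{6\gamma^2}\Big\rfloor.$$

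Fix $y\in\mathcal Y$. Let $\Lambda_i$ be the likelihood ratio of the observations when bit $i$ of $y$ is flipped, relative to $\mathbb P_y$. The likelihood ratio of one sample has second moment
$$\chi=\frac{1+3\gamma^2}{1-\gamma^2}\le e^{6\gamma^2}.$$
Under $\mathbb P_y$, the running versions of $\Lambda_i\Lambda_j$ for $i\ne j$, and of $\Lambda_i^2\chi^{-N_i}$, are nonnegative martingales starting at one. By Fatou's lemma, their expectations at termination are at most one.

Let $G_y$ be the average of $\Lambda_i\mathbf 1\{N_i\le m\}$ over the coordinates $i$ corresponding to edges at $y$. Expanding the square gives
$$\mathbb E_yG_y^2\le1+\frac{\chi^m}{d'}\le1+\frac1{16\delta}.$$

Now draw an edge $(x,y)$ uniformly, let $i$ be its coordinate, and run the algorithm on $x$. Let $E$ be the event that it answers $\mathcal X$. Change of measure and Cauchy–Schwarz give
$$\mathbb P(E,\ N_i\le m)\le\max_y\mathbb E_y[\mathbf 1_EG_y]\le\sqrt{\delta+1/16}.$$
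Since $\mathbb P(E^c)\le\delta$, it follows that $\mathbb P(N_i\le m)<1/2$. Hence $\mathbb EN_i\ge(m+1)/2$.

Given $x$, the coordinate $i$ is uniform on at least $d$ distinct coordinates, so $\mathbb EN_i\le\max_x\mathbb E_xN/d$. To finish, use $\log(z/16)\ge(\log z)/5$ for $z=d'/\delta\ge32$. ∎

In all three parts below, take $\gamma=5\varepsilon$. Evaluation loss at most $\varepsilon$ then distinguishes the values $(1-\gamma)/2$ and $(1+\gamma)/2$, which we call $0$ and $1$.

**Part (a).** Call an input *critical* if each level-$h$ node of value $0$ has exactly $k_h$ children of value $0$, and each one of value $1$ has exactly $k_h-1$. Let $\mathcal X$ and $\mathcal Y$ consist of the critical inputs with root values $1$ and $0$, respectively.

Suppose a leaf and all its ancestors have the same value. Flipping that leaf flips every ancestor and produces another critical input. Lemma A.2 therefore applies with
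$$d=\prod_h(b_h-k_h+1)\ge n\Big(1-\sum_h\frac{k_h-1}{b_h}\Big)\ge\frac n2,\qquad d'=\prod_hk_h.$$

**Part (b).** Suppose a selection algorithm uses at most $N^\ast$ samples in expectation on every instance. We construct a test for whether an unknown $x\in\{0,1\}^b$ has $k-1$ zeros or $k$ zeros.

Give action 1 arms of mean $1/2$. Draw $J$ uniformly from $\{2,\dots,A\}$, and give action $J$ the arms of $x$ in uniformly random order. Give each remaining action an independent uniformly random vector with $k$ zeros. Only the samples of action $J$ are real; the others are simulated.

Run the algorithm. Answer "$k-1$" if it selects $J$ or requests more than $100N^\ast/(A-1)$ real samples, stopping it in the latter case. Otherwise answer "$k$".

- If $x$ has $k-1$ zeros, every action other than $J$ has selection loss at least $\gamma/4>\varepsilon$. The test errs with probability at most $1/100$.
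- If $x$ has $k$ zeros, action $J$ has selection loss $\gamma/4>\varepsilon$. Moreover, the constructed instance is independent of $J$, so the expected number of real samples is at most $N^\ast/(A-1)$. By Markov's inequality, the test errs with probability at most $2/100$.

Apply Lemma A.2 with error $1/32$, $d=b-k+1\ge b/2$, and $d'=k$. This gives
$$\frac{100N^\ast}{A-1}\ge\frac{b\log(32k)}{120\gamma^2}.$$

**Part (c).** Represent each of $n/2$ bits by two arms: $o_i$ for the bit and $e_i$ for its complement. A sample of $e_i$ can be simulated by complementing a sample of $o_i$. Combine pairs along a balanced binary tree by
$$o=\max\{\min(o',e''),\min(e',o'')\},\qquad e=\max\{\min(e',e''),\min(o',o'')\}.$$
The resulting graph has $O(n)$ nodes and depth $O(\log n)$, and its final node $o$ encodes the parity of the bits. Apply Lemma A.2 to the even and odd vectors, with $d=d'=n/2$. ∎

### A.5 Proof of Theorem 4.3

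Put $M=n\log(1+K/n)$.

If $K\ge4n$, evaluate the $k$-th smallest of all $n$ means, where $k=\lfloor K/(4n)\rfloor$. Then $K/(8n)\le k\le n/4$, and Lemma 3.2 gives a certificate of size $4nk\le K$. For $\delta\le1/100$,
$$1+\frac K{n\delta}\le\frac{9k}\delta\le\Big(\frac k\delta\Big)^2.$$
Theorem 4.2(a) gives the claimed $(\varepsilon,\delta)$ bound.

If $K<4n$, evaluate the minimum of the first $n'=\lfloor K/4\rfloor$ means. It has a certificate of size $4n'\le K$, and $n'\ge K/8\ge M/8$.

In both cases, $(\varepsilon,1/100)$-correctness requires $cM/\varepsilon^2$ samples for $\varepsilon\le1/10$. An algorithm with expected loss at most $r\in(0,1/1000]$ on every instance is $(100r,1/100)$-correct by Markov's inequality. Hence $B\ge cM/r^2$, after adjusting $c$. ∎

### A.6 Proof of Corollary 4.2

Again put $d_i=(|\mu_i-\nu_i|-\tau)_+$.

**Part (a).** Let $w(\nu)$ maximize $\langle w,\nu\rangle$ over $\mathcal W$, and take half the suboptimality as the loss. Optimality at $\nu$ gives
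$$\langle w(\mu)-w(\nu),\mu\rangle\le\langle w(\mu)-w(\nu),\mu-\nu\rangle\le2\tau+\sum_i\big(w_i(\mu)+w_i(\nu)\big)d_i.$$
Set $P_i(\nu)=Q_i(\nu)=(w_i(\nu)+1/n)/2$. Then $P_i(\mu)Q_i(\nu)\ge(w_i(\mu)+w_i(\nu))/(4n)$, so (3.1) holds with $K=2n$. Apply Theorem 4.1 with accuracy $\varepsilon/2$.

**Part (b).** Let $\Theta=\{\mu\in[0,1]^n:|\mu_i-1/2|\ge\gamma\text{ for all }i\}$ and $x_i(\nu)=\mathbf 1\{\nu_i>1/2\}$. Define
$$a(\nu)=f(x(\nu)),\qquad \ell(a,\mu)=\gamma\,\mathbf 1\{a\ne f(x(\mu))\}.$$
Let $P(\nu)=Q(\nu)$ be uniform on a smallest set of coordinates that forces the value of $f$ at $x(\nu)$.

If $a(\nu)$ is wrong for $\mu$, the two forcing sets share a coordinate $i$ on which $x(\mu)$ and $x(\nu)$ differ. Otherwise a single input would be forced to have both values. At this coordinate,
$$|\mu_i-\nu_i|\ge\gamma,\qquad P_i(\mu)Q_i(\nu)\ge\frac1{C_0C_1}.$$
Thus (3.1) holds with $K=C_0C_1$. Apply Theorem 4.1 with $\varepsilon=\gamma/2$. ∎
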